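# Power-limited dual-port grid-forming control: a cut condition for stability and the optimal N−μ competitive ratio in hybrid AC/DC power systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-port grid-forming (GFM) control runs every converter of a hybrid ac/dc system with one local law, but its stability theory assumes unlimited converter and source power. We add ideal active power limiters and compare the result with all other controllers that respect the same limits. The model has constant ac voltage magnitudes, lossless ac lines with linear or strongly monotone power flow, linearized dc power flow, and no line ratings. The dc voltage droop gains agree within each dc subgrid; otherwise the gains and the topology are arbitrary.

We prove three results. First, dual-port control keeps machine frequencies and dc voltages bounded if and only if some controller can, which is decided by a cut condition. Second, consider any $\mu$ contingencies without line reclosing. The peak deviation is at most $2\mu-1$ times that of a centralized controller that knows them all in advance, plus a system-dependent constant per event that is independent of timing and horizon. Third, in the worst case over networks, no causal controller attains a smaller factor, even with full communication. The guarantees extend to sinusoidal power flow when the ac lines are sufficiently strong.

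## I. Introduction

Power systems increasingly consist of ac and dc subgrids joined by power converters. After a contingency, reserves have to reach the affected subgrid through converters that tolerate almost no overload. Conventional designs assign each converter to form either its ac or its dc voltage, which fixes in advance the direction in which it passes support [2].

Subotić and Groß [1] removed this assignment. Their dual-port GFM control ties the converter frequency to both active power and dc voltage, and they give topological conditions for $N-\mu$ stability of a linear model. Later work covers modular multilevel converters and laboratory validation [3], [4]. Converter limiting is posed as an open problem in [1]. Limits also raise a question that a linear model cannot express: when transfer capacity is scarce, how much is lost by using a fixed local law in place of central dispatch?

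The closest analytical result is [5], which proves frequency stability of power-limiting droop control for converter-only ac networks, with the limits met asymptotically. Current limiting and power redistribution in offshore hubs are studied in [6]. Energy functions and optimal steady states are well established for ac and hybrid networks [7], [8]. For networks of queues or integrators, local rules are known to be stabilizing whenever the demand is strictly feasible [9], [10]. To our knowledge, no existing result treats hard converter limits together with the dynamics of a hybrid grid, or compares its transients with the best centralized response.

This paper answers the question for the model of [1], extended by ideal limiters. We keep the consistent droop condition of [1]. We also assume that ac subgrids without machines can be supplied within the converter ratings, since otherwise no controller respects the limits.

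1. Dual-port control keeps the system bounded exactly when any controller can. With damper windings it then converges to a steady state. If no controller can, its deviations grow at the slowest possible rate (Theorem 1).
2. For $\mu$ successive contingencies without line reclosing, its peak deviation is within a factor $2\mu-1$ of the clairvoyant optimum, up to an additive constant (Theorem 2).
3. No causal controller guarantees a smaller factor on all networks (Theorem 3).

Thus communication and knowledge of the topology improve neither the set of survivable contingencies nor the worst-case competitive ratio.

The main step is to show that the closed loop stays within a bounded distance of an ideal dispatcher that solves a network flow problem at every instant. Several ideas have precedents. The dispatcher is a max-weight rule [9], and its simultaneous optimality in all $q$-norms is a form of Fujishige's theorem [11]. Ramp solutions and bounded tracking errors for polyhedral dynamics appear in [12], [13]. Our lower bound adapts the averaging adversary of cup games, in which backlog can also grow linearly with the number of rounds [14].

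Sections II–IV give the model, the control and the benchmark. Section V contains the results, Section VI constructs the worst case, and Section VII concludes.

### Notation

For a closed interval or box $I$ and $a\in I$, the normal cone is $N_I(a)=\{n: n^{\mathsf T}(a'-a)\le0\ \forall a'\in I\}$. It is empty for $a\notin I$. Solutions are locally absolutely continuous between events and satisfy their equations almost everywhere. The letter $C$ without an index denotes constants that may change from line to line.

## II. Power system model

### A. Network topology

The nodes are machines $\mathcal N_{\rm ac}$, converters $\mathcal N_{\rm c}$ and dc buses $\mathcal N_{\rm dc}$. The ac lines join nodes of $\mathcal N_{\rm ac}\cup\mathcal N_{\rm c}$, and the dc lines join dc buses. The connected components of these two graphs are the *subgrids*. Converter $l$ is attached to the dc bus $j(l)$, which carries its dc-link capacitor. Each controllable source $g\in\mathcal N_{\rm g}$ feeds a machine or dc bus $j(g)$.

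### B. Network power flow

With angles $\theta$, dc voltage deviations $v$ and loads $P_{\rm d}$, the ac and dc injections are

$$P_{{\rm ac},k}=\partial_kW(\theta)+P_{{\rm d},k},\qquad P_{{\rm dc},j}=(L_{\rm dc}v)_j+P_{{\rm d},j}.\tag{1}$$

Here $L_{\rm dc}$ is the conductance Laplacian, and

$$W(\theta)=\sum_{\text{ac lines }\{k,l\}}b_{kl}\,\Gamma(\theta_k-\theta_l),\qquad b_{kl}>0.$$

The function $\Gamma\in C^2$ is even, with $\Gamma(0)=0$ and $\tfrac12\le\Gamma''\le1$. The choice $\Gamma(\eta)=\eta^2/2$ gives the model of [1]. One may also take $\Gamma(\eta)=1-\cos\eta$ for $|\eta|\le\pi/3$. Fixed generation, such as renewables at the maximum power point, is a negative load.

### C. Device models

Machines and dc buses obey

$$\dot\theta_j=\omega_j,\qquad M_j\dot\omega_j=\sum_{j(g)=j}P_g-P_{{\rm ac},j}-(L_D\omega)_j,\tag{2}$$

$$C_j\dot v_j=\sum_{j(g)=j}P_g-\sum_{j(l)=j}P_{{\rm ac},l}-P_{{\rm dc},j},\tag{3}$$

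with $M_j,C_j>0$. The matrix $L_D$ models damper windings. It is the Laplacian of a graph whose edges join machines in the same subgrid, and it may be zero. We omit the linear loss terms of [1], because they would act as unlimited reserves.

**Condition 1 (Consistent droop [1]).** Each dc bus has a gain $k_{\theta,j}>0$, and these gains agree within each dc subgrid.

Set $(x_j,H_j)=(\omega_j,M_j)$ for machines and $(x_j,H_j)=(k_{\theta,j}v_j,\,C_j/k_{\theta,j})$ for dc buses. Under Condition 1, $(L_D\omega,L_{\rm dc}v)=Lx$ for a symmetric Laplacian $L$. We use

$$\langle x,y\rangle=\sum_jH_jx_jy_j,\qquad \|x\|_q=\Big(\sum_jH_j|x_j|^q\Big)^{1/q},\qquad\|x\|_\infty=\max_j|x_j|.$$

Each source has a non-windup limiter with compact range $I_g=[\underline P_g,\overline P_g]$:

$$T_g\dot P_g\in-(P_g-P_g^\star)-k_gx_{j(g)}-N_{I_g}(P_g),\qquad T_g,k_g>0.\tag{4}$$

## III. Power-limited dual-port GFM control

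A converter with rating $c_l\ge0$ has the range $I_l=[-c_l,c_l]$ and uses

$$\dot\theta_l\in-m_l(P_{{\rm ac},l}-P_l^\star)+x_{j(l)}-N_{I_l}(P_{{\rm ac},l}),\qquad m_l>0.\tag{5}$$

In the interior of $I_l$ this is the law of [1]. At a limit, the frequency leaves the droop line by the amount needed to hold the power there. The law idealizes a droop curve that is very steep outside $I_l$, and it needs only local measurements. Setting $c_l=0$ models a tripped converter or a pure load bus.

A contingency can make $P_{\rm ac}$ jump, in which case the limiters act instantaneously. We use the standard *reset* for systems with normal cones [15]. The vector $x$ and the machine angles are continuous, each $P_g$ is clipped to $I_g$, and

$$\theta_l^--\theta_l^+\in N_{I_l}(P_{{\rm ac},l}^+),\qquad l\in\mathcal N_{\rm c}.\tag{6}$$

All power limits therefore hold at all times.

## IV. Overall power system model

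A *configuration* specifies the lines in service, $L_D$, the loads, the setpoints and the power ranges. Let $d_i$ be the total load of subgrid $i$, and let $H(i)$ be the sum of its $H_j$.

**Assumption 1 (Subgrids without storage).** In every configuration, each ac subgrid $i$ without a machine satisfies $|d_i|\le\sum_{l\in i}c_l$.

**Proposition 1 (Solutions).** Under Condition 1 and Assumption 1, a reset exists from every state. From every state within the limits, (1)–(5) has a solution on $[0,\infty)$. Along every solution, the rates of change of $P$ and of the line angles are at most $C(1+\|x\|_\infty)$.

The propositions are proved in the Appendix. All statements below hold for every solution.

Collect the converter and source powers in $u=(P_{{\rm ac},l},P_g)$, and let $\mathcal B$ be the box of their ranges. Summing (2) or (3) over subgrid $i$ gives

$$\frac{d}{dt}\sum_{j\in i}H_jx_j=(Au)_i-d_i,\qquad u\in\mathcal B.\tag{7}$$

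The column of $A$ for a converter has $+1$ at its ac subgrid and $-1$ at its dc subgrid. The column for a source has $+1$ at its subgrid.

We call an absolutely continuous trajectory *admissible* if it satisfies (7) for some measurable $u$. Every control law that respects the limits produces an admissible trajectory, whatever information it uses.

**Definition 1 (Cascade and benchmark).** Fix a finite list $\Sigma$ of configurations and a pre-contingency state with $x(0)=0$. A *cascade of length $\mu$* switches to configurations in $\Sigma$ at times $0=t_1<\dots<t_\mu$, and never returns an ac or dc line to service. Its clairvoyant optimum is

$$J_q^\star(T)=\inf\Big\{\max_{t\le T}\|y(t)\|_q:\ y\text{ admissible},\ y(0)=0\Big\}.$$

One event may remove several lines, split the system, change loads, and trip or restore converters and sources. The benchmark knows the whole cascade and is not subject to source lags.

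## V. Stability analysis

### A. Cut condition

For a set $S$ of subgrids, let $d(S)$ and $H(S)$ be its total load and storage. Let $c(S)$ be the total rating of the converters with exactly one terminal in $S$. The power that can be supplied to $S$ lies in

$$I(S)=\Big[\sum_{g\text{ in }S}\underline P_g-c(S),\ \sum_{g\text{ in }S}\overline P_g+c(S)\Big].$$

**Condition 2 (Cut condition).** For every set $S$ of subgrids, $d(S)\in I(S)$.

Let $\mathcal X$ be the space of vectors $x$ that are constant on each subgrid. The achievable rates of change form the polytope

$$\mathcal R=\Big\{w\in\mathcal X:\ \exists u\in\mathcal B\text{ with }\sum_{j\in i}H_jw_j=(Au)_i-d_i\text{ for all }i\Big\}.$$

We say that such a $u$ *realizes* $w$.

**Lemma 1 (Least drift rate).** Under Assumption 1, $\mathcal R$ is nonempty and

$$\min_{w\in\mathcal R}\|w\|_\infty=\rho:=\max_{H(S)>0}\frac{\operatorname{dist}(d(S),I(S))}{H(S)}.$$

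Moreover, $0\in\mathcal R$ if and only if Condition 2 holds.

*Proof.* We use Hoffman's theorem [16]. A digraph with an interval on each arc carries a circulation within these intervals if and only if, for every node set, the lower bounds on entering arcs sum to at most the upper bounds on leaving arcs.

Take the subgrids and a ground node as nodes. Add an arc for each converter, and an arc from ground for each source. For $r\ge0$, add an arc from each subgrid $i$ to ground with bounds $d_i\pm rH(i)$. Circulations then correspond to dispatches that realize some $w$ with $\|w\|_\infty\le r$.

The criterion for $S$ and its complement reads $\operatorname{dist}(d(S),I(S))\le rH(S)$. For $H(S)=0$ this holds by Assumption 1. ∎

### B. Stability of hybrid ac/dc power systems

An overloaded system has no equilibrium, so we compare solutions with moving references. A *ramp* is a triple $(\theta^r,x^r(t),P^r)$ in which $\theta^r$, $P^r$ and $\dot x^r$ are constant. It must satisfy (1)–(5) at each time, with $\dot\theta$ replaced by some vector $\Omega(t)$ that is constant on each ac subgrid. A *steady state* is a ramp with $\dot x^r=0$.

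Let tildes denote deviations from a ramp, and define

$$V=W(\theta)-W(\theta^r)-\nabla W(\theta^r)^{\mathsf T}\tilde\theta+\tfrac12\|\tilde x\|_2^2+\sum_g\frac{T_g}{2k_g}\tilde P_g^2.$$

This function is positive definite and proper in $\tilde x$, $\tilde P$ and the line angle deviations. Propositions 2–4 assume Condition 1 and Assumption 1.

**Proposition 2 (Dissipation).** For every ramp and every solution in the same configuration,

$$\dot V\le-\sum_{l\in\mathcal N_{\rm c}}m_l\tilde P_{{\rm ac},l}^2-\sum_g\tilde P_g^2/k_g-\tilde x^{\mathsf T}L\tilde x.\tag{8}$$

A reset in this configuration does not increase $V$.

Next, for $z\in\mathcal X$, define the face

$$F(z)=\operatorname*{arg\,min}_{w\in\mathcal R}\langle z,w\rangle.$$

A *dispatch path* is a continuous, piecewise linear $z(t)\in\mathcal X$ with $\dot z\in F(z)$ on each piece. It describes a dispatcher that always sends as much power as possible from subgrids with high $z$ to subgrids with low $z$. Every piece of such a path lifts to an exact motion of the closed loop.

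**Proposition 3 (Lifting).** For each $w\in\mathcal R$ there is a triple $(\theta^w,x^w,P^w)$ such that $(\theta^w,x^w+z(t),P^w)$ is a ramp on every piece of a dispatch path with slope $w$. The vectors $x^w$, $P^w$ and $\nabla W(\theta^w)$ do not depend on the values of the susceptances.

**Proposition 4 (Dispatch paths).** From every $z(0)\in\mathcal X$ there is a dispatch path on $[0,\infty)$ that has no more pieces than $\mathcal R$ has faces. Its slopes lie in a finite set that depends only on $\mathcal R$. Every dispatch path satisfies

$$\|z(t)\|_q\le\|z(0)\|_q+t\|w'\|_q\qquad\text{for all }w'\in\mathcal R,\ q\in[1,\infty].\tag{9}$$

**Theorem 1 (Stability under power limits).** Fix a configuration that satisfies Condition 1 and Assumption 1, and let $w^*$ minimize $\|\cdot\|_2$ over $\mathcal R$.

1. Along every solution, the line angles and $x(t)-tw^*$ are bounded. The rate $w^*$ minimizes every $\|\cdot\|_q$ over $\mathcal R$. In particular, $\|w^*\|_\infty=\rho$.
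2. The following are equivalent:
   - Condition 2 holds.
   - Some admissible trajectory is bounded on $[0,\infty)$.
   - The vector $x$ is bounded along every solution of (1)–(5).
3. Under Condition 2, steady states exist and are Lyapunov stable, and $u(t)$ converges to a limit that does not depend on the initial state. If, in addition, the graph of $L_D$ connects the machines of each ac subgrid, then $x$, $P$ and the line angles converge to a steady state.

*Proof.* 1) We have $\langle w^*,w-w^*\rangle\ge0$ for all $w\in\mathcal R$, so $z(t)=tw^*$ is a dispatch path. Propositions 2 and 3 give boundedness. Inequality (9) gives $\|w^*\|_q\le\|w'\|_q$ for all $w'\in\mathcal R$.

2) Condition 2 implies $w^*=0$, so all solutions are bounded, and solutions are admissible. Conversely, average (7) along a bounded admissible trajectory over $[0,t]$ and let $t\to\infty$. Since $\mathcal B$ is compact and convex, some $u\in\mathcal B$ satisfies $Au=d$. Hence $0\in\mathcal R$.

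3) Proposition 3 with $z\equiv0$ gives a steady state, whose dispatch we call $u^0$. Stability follows from (8). By Proposition 1, the line angles, $x$ and $P$ are Lipschitz in time. Barbalat's lemma and (8) then give $u\to u^0$ and $L\tilde x\to0$.

Now assume the condition on $L_D$, so that $\ker L=\mathcal X$. Since $\dot x$ is also Lipschitz, Barbalat's lemma gives $L\dot x\to0$. By (7), the weighted subgrid sums of $\dot x$ tend to zero. Hence $\dot x\to0$. Then (2) shows that $\tilde P_{\rm ac}\to0$ at the machines as well, so the line angles converge.

Let $x(t'_k)\to x^\infty$ with $t'_k\to\infty$. For large $t$ we have $N_{\mathcal B}(u(t))\subseteq N_{\mathcal B}(u^0)$. Average the equations for $(\theta,P)$ over $[t'_k,t'_k+1]$. This shows that their right-hand side without the limiter terms, evaluated at the limit, is within $o(1)$ of the sum of two sets. One is $N_{\mathcal B}(u^0)$, and the other is the subspace of frequencies that are constant on each ac subgrid. This sum is polyhedral and therefore closed, so the limit is a steady state.

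The function $V$ centered at this steady state is nonincreasing and tends to zero along $t'_k$. Hence the whole solution converges. ∎

Some hypothesis is needed for the last claim, because undamped machines can oscillate forever [1, Example 1].

Continuous load shedding with threshold $\varepsilon$ can be modeled by sources with $I_g=[0,\overline P_g]$ and $P_g^\star=-k_g\varepsilon$. In steady state, such a source acts only if $x_{j(g)}<-\varepsilon$.

**Corollary 1 (Least load shedding).** Suppose that Conditions 1 and 2 and Assumption 1 hold with these sources included. For all sufficiently large $\varepsilon$, the limit of $u(t)$ sheds the least total load among all $u\in\mathcal B$ with $Au=d$.

*Proof.* The limit solves the program (12) of the Appendix with $w=0$. Up to a constant, its cost is $Q+\varepsilon s$, where $s$ is the shed load and $Q$ does not depend on $\varepsilon$.

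Minimize $Q$ under the additional constraint $s\le s_{\min}$. Let $Q^*$ be the optimal value and $\varepsilon_0$ a multiplier of this constraint. Then $Q+\varepsilon_0(s-s_{\min})\ge Q^*$ on the feasible set of (12). For $\varepsilon>\varepsilon_0$, every minimizer of (12) therefore has $s=s_{\min}$. ∎

### C. N−μ performance

**Theorem 2 (Competitive ratio).** Let Condition 1 and Assumption 1 hold for all configurations in $\Sigma$. There is a constant $\beta$, depending only on the system parameters, $\Sigma$ and the pre-contingency state, with the following property. For every $\mu$, every cascade of length $\mu$, every $T\ge0$ and every $q\in[1,\infty]$, the solutions of (1)–(6) satisfy

$$\max_{t\le T}\|x(t)\|_q\le(2\mu-1)\,J_q^\star(T)+\mu\beta.\tag{10}$$

In addition, $W(\theta(t))\le(\mu\beta)^2$ for all $t$.

*Proof.* Starting from $z(0)=0$, concatenate the paths of Proposition 4 for the successive configurations. This is possible because subgrids only split, so $\mathcal X$ only grows. The result has at most $\mu N$ pieces, where $N$ bounds the number of faces of $\mathcal R$ over $\Sigma$. Its slopes lie in a fixed finite set.

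*Step 1: the closed loop tracks $z$.* Let $E=W(\theta)+\frac12\|x-z\|_2^2$. On a piece with slope $w$, center $V$ at the ramp of Proposition 3 and put $p=\nabla W(\theta^w)$. Then

$$V-E=-p^{\mathsf T}\theta+\big(p^{\mathsf T}\theta^w-W(\theta^w)\big)-\langle x-z,x^w\rangle+\tfrac12\|x^w\|_2^2+\sum_g\frac{T_g}{2k_g}\tilde P_g^2.$$

The vector $p$ sums to zero on each ac subgrid, and $\Gamma(\eta)\ge\eta^2/4$. Hence $|p^{\mathsf T}\theta|\le C\sqrt{W(\theta)}$ for all $\theta$. Together with convexity, this places the bracket in $[0,C^2/4]$. The source powers are bounded.

It follows that $|V-E|\le C(1+\sqrt E)$. Treating $E\le1$ and $E>1$ separately gives $|\sqrt V-\sqrt E|\le\kappa$ for a constant $\kappa$.

By Proposition 2, $\sqrt E$ grows by at most $2\kappa$ on each piece, including a possible reset at its start. Removing lines does not increase $E$. Therefore

$$\sqrt{E(t)}\le\sqrt{W(\theta(0^-))}+2\kappa N\mu\qquad\text{for all }t\ge0.\tag{11}$$

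*Step 2: $z$ is competitive.* Let $y$ be admissible with $y(0)=0$ and $\|y\|_q\le J$ on $[0,T]$. Consider stage $k$ up to a time $t\le T$ with $t_k<t\le t_{k+1}$, where $t_{\mu+1}=\infty$.

Let $\Pi_k$ replace each entry of a vector by its $H$-weighted mean over its subgrid in stage $k$. By (7) and convexity of $\mathcal B$,

$$w'=\frac{\Pi_k\big(y(t)-y(t_k)\big)}{t-t_k}\in\mathcal R.$$

By Jensen's inequality, $\Pi_k$ does not increase $\|\cdot\|_q$. Thus (9) gives

$$\|z(t)\|_q\le\|z(t_k)\|_q+\|y(t)-y(t_k)\|_q.$$

The last term is at most $J$ for $k=1$ and at most $2J$ for $k>1$. Hence $\|z\|_q\le(2\mu-1)J$ on $[0,T]$.

Finally, $\|\cdot\|_q\le C\|\cdot\|_2$ uniformly in $q$. Combine this with (11) and take the infimum over $y$. ∎

For a single contingency the factor is one, in all $q$-norms at once.

The term $\beta$ accounts for droop offsets and swing transients, and it vanishes as the controls and lines become stiff. For $\Gamma(\eta)=\eta^2/2$, replace $(m_l,T_g,k_g,L,b_{kl})$ by $(\epsilon m_l,\epsilon T_g,k_g/\epsilon,L/\epsilon,b_{kl}/\epsilon^2)$. Solutions become $(\epsilon^2\theta,\epsilon x,P)(t/\epsilon)$, so (10) holds with $\epsilon\beta$ for the same storage, loads and ratings.

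**Corollary 2 (Sinusoidal power flow).** In Theorem 2, let $\Gamma(\eta)=1-\cos\eta$ on $[-\pi/3,\pi/3]$. Fix $\mu$, the pre-contingency injections and all data other than the susceptances. If all susceptances are sufficiently large, then every in-service line angle stays in $(-\pi/3,\pi/3)$ during every cascade of length $\mu$. These solutions obey the exact flows $b_{kl}\sin(\theta_k-\theta_l)$, and no ac subgrid loses synchronism.

*Proof.* The constant $\kappa$ depends on the susceptances only through a lower bound. The same holds for a bound on $W(\theta(0^-))$, because $W\le\nabla W^{\mathsf T}\theta\le C\sqrt W$ at that point. Hence one $\beta$ serves for all $b_{kl}\ge1$. A line angle of magnitude at least $\pi/3$ requires $W\ge b_{kl}/2$, which is impossible once $b_{kl}>2(\mu\beta)^2$. ∎

A controller is *causal* if its inputs before time $t$ depend only on the events before $t$. It may be centralized and nonlinear, and it may know the model, the full state and $\Sigma$.

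**Theorem 3 (Optimality of the factor).** For every $\mu\ge1$ and $0\le r<2\mu-1$, there are a system and a list $\Sigma$, satisfying the hypotheses of Theorem 2, with the following property. For every causal controller that respects the limits and every $\beta$, some cascade of $\mu$ single-converter outages and some $T$ give

$$\max_{t\le T}\|x(t)\|_\infty>rJ_\infty^\star(T)+\beta.$$

For randomized controllers, the same holds for the expected peak.

The proof is given in Section VI.

### D. Illustrative example

Consider a chain of $n\ge2$ unloaded subgrids, each with storage, and a source at each end. Give all $n+1$ converters and sources the range $[-1,1]$. Suppose that one of these devices is lost, and that a load step of size at most one then occurs in any one subgrid. Condition 2 still holds, so dual-port control keeps the system bounded.

Now suppose that each converter forms one assigned subgrid and does not react to the other. A subgrid left with neither a source nor a forming converter cannot influence any converter power, so it drifts after a load step. Surviving the same contingencies therefore takes two such devices per subgrid. That is $2n$ devices on any topology, compared with $n+1$ above. This weakness of fixed roles is discussed in [3].

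## VI. Case study: a worst-case cascade

This section proves Theorem 3.

### A. System and contingencies

Fix an integer $K\ge4$. Arrange subgrids as a complete $K$-ary tree with levels $1,\dots,\mu$, and attach one further subgrid at level $0$ above the root. Levels alternate between ac and dc, and each edge is a converter of rating $3$.

A dc subgrid is a single bus. An ac subgrid is one machine with a line to each of its converters, so any converter powers can be produced by a choice of converter angles. There are no controllable sources.

Let $s_k$ be the size of a subtree rooted at level $k$, so that $s_k=1+Ks_{k+1}$ and $s_{\mu+1}=0$. The storage and loads are as follows.

| Subgrid | Storage $H$ | Load |
|---|---|---|
| Level $0$ | $s_1$ | $1$ |
| Levels $1,\dots,\mu-1$ | $1$ | $K-1$ |
| Level $\mu$ | $1$ | $-1$ |

Every complete subtree has surplus one. Initially $x=0$, and each converter carries one unit upward.

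Choose a root-to-leaf path $a_1,\dots,a_\mu$, and let $\mathcal T_k$ be the subtree rooted at $a_k$, with $\mathcal T_{\mu+1}=\emptyset$. At time $t_k$, the converter above $a_k$ trips. For $h>0$, the stage lengths $\tau_k=t_{k+1}-t_k$ are

$$\tau_1=h(s_1-2s_2),\qquad \tau_k=2h(s_k-s_{k+1})\quad(k\ge2).$$

Here $t_{\mu+1}$ denotes the horizon $T=hs_1$.

### B. Clairvoyant response

In stage 1, move $\mathcal T_2$ linearly to $-h$ and $\mathcal T_1\setminus\mathcal T_2$ linearly to $h$. In stage $k\ge2$, move $\mathcal T_k\setminus\mathcal T_{k+1}$ linearly from $-h$ to $h$, and hold the rest of the tree fixed.

In stage $k$ the rates on $\mathcal T_k$ sum to one, which equals its surplus. The islands left behind have zero surplus. The level-0 subgrid falls at rate $1/s_1$ and reaches $-h$ at time $T$.

A converter in service carries one minus the sum of the rates below it. The absolute rates in the tree sum to at most $s_1/(s_1-2s_2)\le2$, so the ratings are respected. Hence $J_\infty^\star(T)\le h$ for every path.

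### C. Causal response

Choose the path uniformly at random. Let $X=\max_{t\le T}\|x(t)\|_\infty$, and let $\bar x_k$ be the mean of $x$ over $\mathcal T_k$. During stage $k$ this subtree is an island with surplus one, so

$$\bar x_k(t_{k+1})=\bar x_k(t_k)+\tau_k/s_k.$$

By causality and continuity, $x(t_{k+1})$ does not depend on which child of $a_k$ is chosen. For $k<\mu$, averaging over the children at time $t_{k+1}$ gives

$$\mathbb E\,\bar x_{k+1}=\mathbb E\Big[\bar x_k+\frac{\bar x_k-x_{a_k}}{s_k-1}\Big]\ge\mathbb E\,\bar x_k-\frac{2\,\mathbb EX}{K}.$$

Since $s_{k+1}/s_k\le1/K$, we have $\sum_k\tau_k/s_k\ge h(2\mu-1-2\mu/K)$. Summing over the stages and using $X\ge\bar x_\mu(T)$ yields

$$\mathbb EX\ge h\,\frac{2\mu-1-2\mu/K}{1+2\mu/K}.$$

Choose $K$ so that the fraction exceeds $r$, and then choose $h$ so large that $\mathbb EX>rh+\beta$. Some path attains at least this average. The expectation may include the controller's own randomness. ∎

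## VII. Conclusion and outlook

In the reduced-order model with ideal limiters, dual-port GFM control keeps the system bounded whenever any controller can. For $\mu$ contingencies without line reclosing, it attains the best possible worst-case competitive ratio, $2\mu-1$.

Several questions remain open. Theorem 3 concerns the worst case over networks, and a controller tailored to a particular network may do better when $\mu\ge2$. Our bound on $\beta$ uses the number of faces of $\mathcal R$, which can be exponential in the number of subgrids. Reactive current, short-circuit faults, limiter bandwidth and line ratings lie outside the model.

## Appendix

*Proof of Proposition 1.* Let $\mathcal Z$ be the space of vectors on the ac nodes that sum to zero on each ac subgrid. The function $W$ is invariant under $\mathcal Z^\perp$. On $\mathcal Z$ it is strongly convex with Lipschitz gradient. Hence $\nabla W:\mathcal Z\to\mathcal Z$ is a bijection, and its inverse is the gradient of the strongly convex conjugate $W^*$.

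For the reset, minimize $W^*(p)-p^{\mathsf T}\theta^-$ over

$$\{p\in\mathcal Z:\ p_l+P_{{\rm d},l}\in I_l\text{ for all }l\in\mathcal N_{\rm c}\}.$$

This polyhedron is nonempty by Assumption 1. The optimality conditions give $\nabla W^*(p)-\theta^-+\alpha\in\mathcal Z^\perp$, where $\alpha$ vanishes at machines and $\alpha_l\in N_{I_l}(p_l+P_{{\rm d},l})$. Thus $\theta^+=\theta^--\alpha$ satisfies $\nabla W(\theta^+)=p$ and (6).

For existence, replace each $N_I(a)$ by $(a-\operatorname{sat}_Ia)/\epsilon$. This gives a globally Lipschitz differential equation for $\chi=(\theta,x,P)$. Write

$$\dot\theta=f-n,\qquad T_{\rm g}\dot P=f'-n',\qquad T_{\rm g}=\operatorname{diag}(T_g),$$

where $n$ and $n'$ are the penalty terms and $n$ vanishes at machines. The function $\Psi=\operatorname{dist}(u,\mathcal B)^2/(2\epsilon)$ starts at zero and satisfies

$$\dot\Psi=n^{\mathsf T}\nabla^2W\,(f-n)+n'^{\mathsf T}T_{\rm g}^{-1}(f'-n').$$

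On each ac subgrid we have $\min n\le0\le\max n$, either because it has a machine or by Assumption 1. Thus $|n|^2\le C\,n^{\mathsf T}\nabla^2W\,n$. Young's inequality now gives, uniformly in $\epsilon$,

$$\Psi(t)+C^{-1}\int_0^t(|n|^2+|n'|^2)\le C\int_0^t(1+|\chi|^2).$$

Moreover, $|\dot\chi|\le C(1+|\chi|+|n|+|n'|)$. By Gronwall's lemma, on compact intervals $\chi$ is bounded in $H^1$, $(n,n')$ is bounded in $L^2$, and $\Psi$ is bounded.

Along a subsequence $\epsilon\to0$, $\chi$ converges locally uniformly and $(n,n')$ converges weakly. The bound on $\Psi$ gives $u\in\mathcal B$ in the limit. The inequalities $(n,n')^{\mathsf T}(u'-u)\le0$ for $u'\in\mathcal B$, with the machine entries of $n$ dropped, also pass to the limit. Hence the limit solves (1)–(5).

Finally, consider any solution. A power has zero derivative almost everywhere on the set of times at which it is at a limit. Thus $n^{\mathsf T}\nabla^2W(f-n)=0$, which gives $\dot\theta^{\mathsf T}\nabla^2W\dot\theta\le f^{\mathsf T}\nabla^2Wf$. Likewise $|T_g\dot P_g|\le|f'_g|$. Since $u\in\mathcal B$, we have $|f|+|f'|\le C(1+\|x\|_\infty)$. ∎

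*Proof of Proposition 2.* Since $\tilde P_{\rm ac}\in\mathcal Z$, the angle part of $V$ has derivative $\tilde P_{\rm ac}^{\mathsf T}(\dot\theta-\Omega)$. By (2), (5) and monotonicity of normal cones, this is at most

$$\sum_{j\in\mathcal N_{\rm ac}}\tilde P_{{\rm ac},j}\tilde x_j+\sum_{l\in\mathcal N_{\rm c}}\tilde P_{{\rm ac},l}\big(\tilde x_{j(l)}-m_l\tilde P_{{\rm ac},l}\big).$$

By (2) and (3), the derivative of $\frac12\|\tilde x\|_2^2$ is

$$\sum_g\tilde P_g\tilde x_{j(g)}-\sum_{j\in\mathcal N_{\rm ac}}\tilde P_{{\rm ac},j}\tilde x_j-\sum_{l\in\mathcal N_{\rm c}}\tilde P_{{\rm ac},l}\tilde x_{j(l)}-\tilde x^{\mathsf T}L\tilde x.$$

By (4), the source part has derivative at most $-\sum_g(\tilde P_g^2/k_g+\tilde P_g\tilde x_{j(g)})$. Adding the three expressions gives (8).

At a reset, clipping does not increase $|\tilde P_g|$. By convexity, the angle part falls by at least $\sum_l\tilde P_{{\rm ac},l}^+(\theta_l^--\theta_l^+)$, which is nonnegative by (6). ∎

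The remaining proofs use the following lemma.

**Lemma 2 (Subgrid prices).** Let $z\in\mathcal X$, and let $u$ be any dispatch that realizes $w\in\mathcal R$. Then $w\in F(z)$ if and only if there is a vector $\pi$ on the subgrids, equal to $z$ where $H(i)>0$, such that $0\in A^{\mathsf T}\pi+N_{\mathcal B}(u)$.

*Proof.* We have $w\in F(z)$ exactly when $u$ minimizes $\sum_{H(i)>0}z_i(Au-d)_i$ over $\mathcal B$, subject to $(Au-d)_i=0$ for $H(i)=0$. Take the remaining $\pi_i$ to be the multipliers of these constraints. The inclusion is then the optimality condition of this linear program. ∎

*Proof of Proposition 3.* Let $\xi$ be a vector on the dc buses, extended by zero on the machines. Consider

$$\min_{u\in\mathcal B,\ \xi}\ \sum_l\frac{m_l}2(u_l-P_l^\star)^2+\sum_g\frac{(u_g-P_g^\star)^2}{2k_g}+\frac12\xi^{\mathsf T}L\xi\tag{12}$$

subject to

$$(Au)_i-d_i=\sum_{j\in i}H_jw_j\qquad\text{for each ac subgrid }i,$$

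$$\sum_{j(g)=j}u_g-\sum_{j(l)=j}u_l-(L\xi)_j-P_{{\rm d},j}=H_jw_j\qquad\text{for each dc bus }j.$$

The program is feasible because $w\in\mathcal R$ and the dc subgrids are connected. It is a convex quadratic program that is bounded below, so it has a minimizer $(u,\xi)$ with multipliers $\lambda_i$ and $\lambda_j$.

Put $x_j^w=\lambda_i$ for machines in ac subgrid $i$, and $x_j^w=\lambda_j$ for dc buses. Put $P_g^w=u_g$. With $i(l)$ the ac subgrid of converter $l$, the optimality conditions are $L\xi=Lx^w$ and

$$0\in m_l(u_l-P_l^\star)+\lambda_{i(l)}-x^w_{j(l)}+N_{I_l}(u_l),\tag{13}$$

$$0\in(u_g-P_g^\star)/k_g+x^w_{j(g)}+N_{I_g}(u_g).\tag{14}$$

Choose $\theta^w$ so that $P_{{\rm ac},l}=u_l$ at converters and $P_{{\rm ac},j}=\sum_{j(g)=j}u_g-H_jw_j$ at machines. This is possible because the first constraint places the required value of $\nabla W$ in $\mathcal Z$. The susceptances do not enter (12).

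Now let $w\in F(z(t))$, and take $\pi(t)$ from Lemma 2 for this same $u$. Add $0\in A^{\mathsf T}\pi+N_{\mathcal B}(u)$ to (13) and (14). Normal cones are closed under addition, so we obtain (5) and (4) with $x^r=x^w+z(t)$ and $\Omega_i=\lambda_i+\pi_i(t)$. Equations (2) and (3) hold by construction, because $Lz=0$. ∎

*Proof of Proposition 4.* Given $z$, let $w(z)$ be the point of $F(z)$ with least $\|\cdot\|_2$, and write $w=w(z)$. Let $e$ be a vertex of $\mathcal R$.

- If $e\in F(z)$, then $\langle z,e-w\rangle=0$ and $\langle w,e-w\rangle\ge0$.
- If $e\notin F(z)$, then $\langle z,e-w\rangle>0$.

Hence $w\in F(z+\tau w)$ for $\tau$ in a maximal closed interval of positive length that starts at zero. If this interval ends at a point $z'$, then $w\in F(z')$, and $w(z')\ne w$ by maximality. Thus $\|w(z')\|_2<\|w\|_2$. Each face supplies one slope and no slope recurs, which proves the first two claims.

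For (9), let $1<q<\infty$ and $\psi(a)=|a|^{q-1}\operatorname{sign}a$, applied entrywise. Let $w\in F(z)$, and take $u$ and $\pi$ from Lemma 2. Each entry of $A^{\mathsf T}\pi$ has the form $\pi_i$ or $\pi_i-\pi_{i'}$, so it keeps its sign when $\pi$ is replaced by $\psi(\pi)$. Since $\mathcal B$ is a box, Lemma 2 gives $w\in F(\psi(z))$.

Along a dispatch path, Hölder's inequality therefore yields

$$\frac{d}{dt}\frac{\|z\|_q^q}{q}=\langle\psi(z),\dot z\rangle\le\langle\psi(z),w'\rangle\le\|z\|_q^{q-1}\|w'\|_q.$$

This proves (9) for $1<q<\infty$. The cases $q=1$ and $q=\infty$ follow by taking limits. ∎
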